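# Boosting for Regime-Switching Time Series and a Dichotomy for Hidden Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study classification of a time series whose covariate law and label noise rate are both set by a hidden regime. The target is fixed, the noise rates are at most η < 1/2, and observations are independent given the regimes. With i.i.d. regimes this is Massart noise, under which efficient statistical query algorithms cannot reach the Bayes risk. We show that temporal dependence can remove this barrier.

Under the weak learning assumption over a finite base class, a block booster comes within ε of the Bayes risk whenever the regimes form a Markov chain with holding probability at least λ > 1/2. For fixed η and λ its cost is polynomial and independent of the number of regimes, which may be infinite. Its online guarantee needs neither stationarity nor mixing.

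We then find the exact boundary for algorithms that use statistical queries on blocks. The threshold 1/2 is sharp. A stationary finite-state regime process permits efficient boosting if and only if no nonzero function of the regime has all its distinct-time product moments equal to zero. For a Markov chain, this means that the transition matrix is nonsingular. Finally, if noisy parity is hard, then for every singular, irreducible, aperiodic finite chain, some problem that is easy for noiseless statistical queries is hard for all polynomial-time algorithms.

## 1 Introduction

Financial markets pass through calm spells and crises, and since Hamilton [20] econometricians have described this with a hidden regime. A regime changes both where the covariates fall and how reliable the observed outcomes are. A forecaster who errs often during some period therefore has two explanations: the model is wrong there, or the period is noisy.

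Alagbe, Bamogo and Beaulac [1] based their algorithm BlockBoost on the view that difficulty belongs to regimes, so that a booster should act on blocks of time. They leave open whether their method withstands label noise at the population level, and how to choose its block size without mixing coefficients. A more basic question lies behind both. *Can blocks achieve something under noise that instance-wise learning cannot, and for which time series?*

The i.i.d. theory supplies a benchmark. If time order is ignored, regime-dependent noise becomes Massart noise: each label is flipped with an unknown probability η(x) ≤ η. Halfspaces can then be learned efficiently to error η + ε [10, 6, 15]. No efficient statistical query algorithm improves on η, even when the Bayes risk is nearly zero [12, 24]. A rare noisy regime can thus dictate the error on the whole series.

We prove that time order can remove this obstruction, and we determine when it does. Throughout, the target is fixed and observations are independent given the regimes.

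1. **A booster that reaches the Bayes risk** (Theorem 3.4, Corollary 3.5). It works under the weak learning assumption for every Markov chain with holding probability at least λ > 1/2, and for every nonsingular finite chain. It never estimates regimes or change points. Its block length is logarithmic in the inverse accuracy and margin, and involves no mixing coefficient. The exponent of its cost depends on η and on λ, or on the finite chain.
2. **A dichotomy** (Theorem 4.5). For stationary finite-state regime processes, Markov or not, one condition is necessary and sufficient for efficient boosting with statistical queries on blocks. It follows that the threshold 1/2 is sharp, and that block queries are superpolynomially more powerful than instance-wise queries.
3. **Hardness beyond statistical queries** (Theorem 4.7). Assume that noisy parity is hard, and fix an irreducible aperiodic finite chain. Then Kearns's noise-tolerant simulation of statistical queries [21] extends to that chain exactly when its matrix is nonsingular.

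## 2 Background and Preliminaries

### 2.1 Regime noise and weak learning

**Definition 2.1 (Regime noise).** Fix $\eta\in(0,1/2)$ and a hidden process $(S_t)$ on a standard Borel space. An *instance* consists of a target $c:\mathcal X\to\{\pm1\}$ and, for each regime $s$, a covariate law $D_s$ and a noise rate $\eta_s\in[0,\eta]$. Given the regime path, the observations $Z_t=(X_t,Y_t)$ are independent, with
$$X_t\sim D_{S_t},\qquad Y_t=\xi_t\,c(X_t).$$
Given the regime, the sign $\xi_t$ is independent of $X_t$ and equals $-1$ with probability $\eta_{S_t}$.

The learner sees only $(Z_t)$. We write $\rho_s=1-2\eta_s$ and $\rho=1-2\eta$. The target $c$ is the Bayes predictor, even for a forecaster who knows the regimes.

In the stationary case, $\pi$ and $D$ denote the laws of $S_0$ and $X_0$. On a finite state space we assume that every $\pi_s$ is positive. The clean risk $R^*(h)=D(h\ne c)$ and the noisy risk $R(h)=\mathbb P(h(X_0)\ne Y_0)$ satisfy
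$$\rho R^*(h)\le R(h)-R(c)\le R^*(h).\tag{2.1}$$

Let $H$ be a class of $\pm1$-valued base classifiers, closed under negation. An instance has *margin* $\gamma$ if some $f^*\in\operatorname{conv}(H)$ satisfies $cf^*\ge\gamma$ everywhere. For finite $H$, the minimax theorem identifies this with the weak learning assumption with edge $\gamma/2$. We set $\operatorname{sgn}0=1$. Real arithmetic and the evaluation of a base classifier have unit cost.

### 2.2 Statistical queries for time series

A *statistical query* (SQ) of tolerance $\tau$ asks for $\mathbb E_D\,\Phi(X,c(X))$, where $|\Phi|\le1$, and receives any answer within $\tau$ [21]. For a stationary noisy series we use the following analogue.

**Definition 2.2.** A *block query* of width $w$ and tolerance $\tau$ specifies times $t_1<\dots<t_w$ and a function $|\Phi|\le1$. It receives any answer within $\tau$ of $\mathbb E\,\Phi(Z_{t_1},\dots,Z_{t_w})$.

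Our algorithms query only consecutive times. Suppose the β-mixing coefficients of $(S_t)$ satisfy $\beta(a)=O(a^{-b})$ for some $b>0$. Then $M$ such adaptive queries can be answered, with probability $1-\delta$, from one trajectory of length polynomial in $M,w,1/\tau,1/\delta$.

Indeed, by Yu's lemma [27], $n$ blocks separated by gaps of length $a$ are within total variation distance $n\beta(a)$ of independent blocks. By Hoeffding's inequality, $O(\tau^{-2}\log(2M/\delta))$ fresh blocks per query suffice.

### 2.3 Limitations of earlier methods and motivations

Label noise of constant rate defeats convex potential boosters [22], although every SQ algorithm can be made to tolerate it [21]. Decatur [9] allows the rate to vary over a known partition with a constant number of parts.

For unknown $\eta(x)$ there are lower bounds for black-box boosting [11], for statistical queries [12, 24], and under a lattice assumption [13]. Every such Massart law is the one-time marginal of a two-regime instance. Give noise rate $\eta$ to the covariate measure $(\eta(x)/\eta)D(dx)$, and rate $0$ to the remainder.

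Dependence is known to help in other problems, such as learning from random walks [4, 7]. Nonsingular transitions are also familiar from the identification of hidden Markov models [17] and from Mossel and Roch [23], who learn nonsingular models and encode noisy parity in particular singular ones. Here the covariate laws are arbitrary and are never learned, and the lower bounds apply to each fixed singular chain.

## 3 Boosting for Regime-Switching Time Series

In this chapter $(S_t)$ is a time-homogeneous Markov chain with kernel $P$. Operator norms refer to bounded functions with the supremum norm.

**Definition 3.1.** Let $q$ be a real polynomial with $q(0)=1$, and let $\vartheta\in(0,1)$. The kernel $P$ is *$(q,\vartheta)$-invertible* if $\|q(P)\|\le\vartheta$.

There are three main examples.

- **Holding probability above 1/2.** If $P(s,\{s\})\ge\lambda$ for all $s$, with $\lambda\in(1/2,1)$, take $q(z)=1-z$ and $\vartheta=2(1-\lambda)$. The transition matrix simulated in [1] has $\lambda=0.8$.
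- **Nonsingular finite chains.** Take $q(z)=\det(P-zI)/\det P$. Then $q(P)=0$ by the Cayley–Hamilton theorem.
- **Any amount of stickiness.** Suppose the regime is kept with probability $\theta>0$ and otherwise redrawn from $\pi$. Then $q(z)=(1-z)(1-z/\theta)$ gives $q(P)=0$. The excluded value $\theta=0$ is i.i.d. Massart noise.

The learner is given $q$ and $\vartheta$, and nothing else about the chain.

### 3.1 Boosting with the reciprocal weighting scheme

Fix $f:\mathcal X\to[-1,1]$ and put $h=\operatorname{sgn}f$. In regime $s$, the clean error of $h$ and its agreement with the labels are
$$e(s)=D_s(h\ne c),\qquad m(s)=\mathbb E[Y_th(X_t)\mid S_t=s]=\rho_s(1-2e(s)).$$
The idea is to multiply each label by $1/m(s)$. This cancels the unknown factor $\rho_s$, and leaves extra weight exactly on regimes where $h$ makes true mistakes. Since $m(s)$ may be zero or negative, we use the truncated series
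$$b(m)=\sum_{k=0}^{K-1}(1-m)^k,\qquad m\,b(m)=1-(1-m)^K.\tag{3.1}$$

We estimate $b(m(S_t))$ from the block that follows time $t$. The regime may change inside this block, so we extrapolate back to lag zero.

Given $\varepsilon\in(0,1)$, put $\delta=\gamma^2\varepsilon/21$. Let $K$ and then $J$ be the least positive integers such that
$$(2\eta)^K\le\delta,\qquad \vartheta^{J/2}\Big(\frac4{1-\sqrt\vartheta}\Big)^K\le\delta .$$
Let $\|q\|_1$ be the sum of the absolute coefficients of $q$, and set
$$W=(J+K)\deg q,\qquad B=(4\|q\|_1)^{J+K},\qquad G=2(B+1)/\gamma .$$
For fixed $q,\vartheta,\eta$ we have $W=O(\log(2/\gamma\varepsilon))$, and $2^W,B,G$ are polynomial in $1/\gamma\varepsilon$.

Define coefficients $a_{i_1,\dots,i_k}$ by
$$\sum_{\substack{j_1,\dots,j_k\ge0\\ j_1+\dots+j_k\le J}}\ \prod_{l=1}^k(1-q(z_l))\,q(z_l)^{j_l}=\sum_{i_1,\dots,i_k\ge1}a_{i_1,\dots,i_k}\,z_1^{i_1}\cdots z_k^{i_k}.$$
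All exponents are positive because $q(0)=1$. With $d_u=1-Y_uh(X_u)\in\{0,2\}$, define the block weight and the residual
$$\hat b_t=1+\sum_{k=1}^{K-1}\sum_{i_1,\dots,i_k}a_{i_1,\dots,i_k}\prod_{l=1}^k d_{t+i_1+\dots+i_l},
\qquad r_t(f)=\frac{\hat b_tY_t-h(X_t)}{|f(X_t)|+\gamma/2}.$$
The weight $\hat b_t$ depends only on $Z_{t+1},\dots,Z_{t+W}$ and has at most $2^W$ terms. The denominator is the inverse-margin weighting of [6, 15], where the role of $\hat b_t$ is played by the constant $1/\rho$.

**Algorithm 1** RegimeBoost

> **Require:** finite class $H$; parameters $q,\vartheta,\eta,\gamma,\varepsilon$; horizon $T$.
>
> **Initialize:** $n=\lceil T/(W+1)\rceil$ and $\alpha=G^{-1}\sqrt{2\ln|H|/n}$.
>
> **for** $t=1,\dots,T$ **do**
>
> 1. For $g\in H$, set $p_t(g)\propto\exp\big(\alpha\sum_u r_u(f_u)g(X_u)\big)$, summing over $1\le u<t$ with $u\equiv t \pmod{W+1}$.
> 2. Set $f_t=\sum_g p_t(g)\,g$ and predict $\operatorname{sgn}f_t(X_t)$.
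> 3. Observe $Y_t$. If $t>W$, compute $r_{t-W}(f_{t-W})$.
>
> **end for**

### 3.2 Analysis

The first lemma shows that the block weight has the intended mean despite unseen regime changes.

**Lemma 3.2.** *If $P$ is $(q,\vartheta)$-invertible, then $|\hat b_t|\le B$ and, for every $s$,*
$$\big|\mathbb E[\hat b_t\mid S_t=s]-b(m(s))\big|\le\delta .$$

*Proof.* We expand each transition in a Neumann series. See Appendix A.1. □

The next lemma is the central step. The residual points toward $f^*$ in proportion to the clean error, which the learner cannot observe.

**Lemma 3.3.** *If in addition the instance has margin $\gamma$, then $|r_t(f)|\le G$ and*
$$\mathbb E\big[r_t(f)\,(f^*-f)(X_t)\mid S_t=s\big]\ge\frac{2\gamma}3\Big(e(s)-\frac\varepsilon2\Big).$$

*Proof.* The first claim is immediate. Evaluate all functions at $X_t$ and put
$$\sigma=ch,\qquad \omega=\frac{|f^*|+\sigma\gamma/2}{|f|+\gamma/2}\in\Big[\frac\gamma3,\frac3\gamma\Big].$$
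Since $Y_th=\xi_t\sigma$ and $h(f^*-f)=\sigma|f^*|-|f|$, we have
$$r_t(f)(f^*-f)=(\hat b_t\xi_t\sigma-1)(\sigma\omega-1).$$

Given $S_t=s$, the variables $\hat b_t$, $\xi_t$ and $X_t$ are independent. By Lemma 3.2, replacing $\hat b_t$ with $b=b(m(s))$ changes the conditional mean by at most $4\delta/\gamma$. After this replacement the conditional mean is
$$\mathbb E[\omega(b\rho_s-\sigma)\mid S_t=s]+\big(1-b\,m(s)\big).$$
The second term is nonnegative by (3.1).

The function $b(\cdot)$ is nonincreasing on $[-1,1]$, and $m(s)\le\rho_s$. Therefore
$$b\rho_s\ge\rho_s\,b(\rho_s)=1-(2\eta_s)^K\ge1-\delta .$$
So the first term is at least $\frac{2\gamma}3e(s)-\frac{3\delta}\gamma$. The total loss is $7\delta/\gamma=\gamma\varepsilon/3$. □

### 3.3 Generalization

**Theorem 3.4 (Boosting to the Bayes risk).** *Let $P$ be $(q,\vartheta)$-invertible, with any initial law, and let the instance have margin $\gamma$ over a finite class $H$. There is $C=C(q,\vartheta,\eta)$ such that Algorithm 1 takes time at most $(2/\gamma\varepsilon)^C|H|$ per step and, for $T\ge(2/\gamma\varepsilon)^C\ln|H|$,*
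$$\frac1T\sum_{t=1}^T\mathbb P\big(\operatorname{sgn}f_t(X_t)\ne c(X_t)\big)\le\varepsilon .$$
*In particular, its expected error rate on the observed labels exceeds that of the Bayes predictor by at most $\varepsilon$.*

*Proof.* We combine Lemma 3.3 with the regret bound for exponential weights [16, 5]. See Appendix A.1. □

The same residual drives a booster that accesses $H$ only through a weak learner. Given a bounded function $V$ of $Z_0,\dots,Z_W$, suppose WeakLearn returns $g\in H$ maximizing $\mathbb E[Vg(X_0)]$ to within $\theta$. This is weighted classification, with weights $|V|$ and labels $\operatorname{sgn}V$. For finite $H$ it can be implemented with $|H|$ block queries.

**Corollary 3.5.** *Let the chain be stationary and $(q,\vartheta)$-invertible, and let the instance have margin $\gamma$ over an arbitrary class $H$. Calls to WeakLearn produce $f_1,\dots,f_M\in\operatorname{conv}(H)$ with*
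$$\frac1M\sum_{j=1}^MR^*(\operatorname{sgn}f_j)\le\varepsilon .$$
*For fixed $q,\vartheta,\eta$, the number of calls and $1/\theta$ are polynomial in $1/\gamma\varepsilon$, and $|V|\le3$.*

*Proof.* See Appendix A.1. □

## 4 Extensions and Limits of Block Boosting

We now consider stationary regime processes with finitely many states, which need not be Markov.

### 4.1 Masked regime processes

**Definition 4.1.** A *mask* is a nonzero real function $v$ of the regime such that
$$\mathbb E\prod_{t\in I}v(S_t)=0\quad\text{for every finite nonempty } I\subset\mathbb Z .$$

To interpret this, scale $v$ into $[-1,1]$ and toss at each time a $\pm1$ coin with mean $v(S_t)$. Then $v$ is a mask exactly when the tosses are i.i.d. and fair.

**Proposition 4.2.** *A stationary finite Markov chain has a mask if and only if $\det P=0$.*

*Proof.* If $Pv=0$, conditioning on the past before the last time in $I$ shows that each product has mean zero. If $\det P\ne0$, the Cayley–Hamilton theorem writes the identity matrix as $\sum_{j\ge1}c_jP^j$. A mask would then satisfy $\mathbb Ev(S_0)^2=\sum_jc_j\mathbb E[v(S_0)v(S_j)]=0$, which is impossible. □

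A single mask is enough to restore the Massart barrier.

**Theorem 4.3 (Lower bound).** *Suppose the regime process has a mask, and fix $\eta\in(0,1/2)$. There is $\varepsilon_0>0$ such that, for every $\nu\ge1$, there are $\gamma,c_0>0$ and arbitrarily large finite classes $H$ with the following property.*

*Consider any randomized algorithm making at most $|H|^\nu$ block queries, of width at most $c_0\ln|H|$ and tolerance at least $|H|^{-\nu}$. For some instance of margin $\gamma$ and some valid answers, its output has $R^*>\varepsilon_0$ with probability at least $1/2$. This holds even if it knows the law of the regime process and all the noise rates.*

*Proof.* We use moment matching, as in [14, 12, 24]. The new step is to make the low-degree part of each regime's law affine in $v(s)$, although the noise rate is constant within each regime. The mask then erases all low-degree information from every block. See Appendix A.2. □

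### 4.2 The dichotomy

Masks are the only obstruction, and not just for boosting.

**Theorem 4.4.** *Suppose the regime process has no mask. Let $\mathcal A$ be an SQ algorithm with tolerance $\tau\le1$ that reaches $R^*\le\varepsilon$ on the noiseless problem $(D,c)$. Let $T_{\mathcal A}$ bound its running time and the time to evaluate its queries and output.*

*Then a block query algorithm reaches $R^*\le2\varepsilon/\rho$ with the same success probability. Its running time and inverse tolerance are polynomial in $T_{\mathcal A},1/\tau,1/\varepsilon,1/\rho$. The polynomial and the query width depend only on the regime process.*

*Proof.* Blocks detect approximate linear relations among the queries of $\mathcal A$, so only boundedly many answers have to be guessed. See Appendix A.3. □

This applies, for example, to halfspaces on inputs of bounded bit length, with no margin assumption [3].

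Call a regime process *boostable* if some block query algorithm reaches $R^*\le\varepsilon$, with probability at least $2/3$, on every instance of margin $\gamma$ over a finite class $H$. We require width $O(\log(2/\gamma\varepsilon))$, and running time and inverse tolerance polynomial in $|H|,1/\gamma,1/\varepsilon$. The algorithm may depend on the process and on $\eta$.

**Theorem 4.5 (Dichotomy).** *Fix $\eta\in(0,1/2)$. A stationary finite-state regime process is boostable if and only if it has no mask. A stationary finite Markov chain is boostable if and only if $\det P\ne0$.*

*Proof.* If there is a mask, apply Theorem 4.3 with $\nu$ larger than the degree of the alleged polynomial.

If there is none, apply Theorem 4.4 to a noiseless SQ booster. Corollary 3.5 supplies one: with a single noiseless regime, Lemma 3.3 holds with $K=1$ and $\hat b_t=1$, so all queries are ordinary statistical queries. Further queries select a good $f_j$. Proposition 4.2 gives the Markov case. □

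Persistence is not what decides the matter. The chain with rows $(\frac12,\frac12,0)$, $(\frac14,\frac12,\frac14)$, $(0,\frac12,\frac12)$ has second eigenvalue $\frac12$. It is not boostable, because $v=(1,-1,1)$ is a mask.

In the other direction, take i.i.d. fair signs $e_t$, and let $S_t$ equal $e_t$ or $e_{t-1}e_{t-2}$ according to independent fair coins. These regimes are pairwise independent. A mask has mean zero, so it would be a multiple of $S_t$. But $\mathbb E[S_1S_2S_3]=1/8$, so this process is boostable.

**Corollary 4.6.** *Fix $\eta\in(0,1/2)$ and $\lambda\in(0,1)$.*

1. *A single efficient block query algorithm boosts all stationary Markov chains with holding probability at least $\lambda$ if and only if $\lambda>1/2$.*
2. *For $\lambda>1/2$, the symmetric two-state chain with holding probability $\lambda$ is boostable, but not with queries of width one.*

*Proof.* For the positive claims, apply Corollary 3.5 with accuracy $\varepsilon/3$ and output a random $\operatorname{sgn}f_j$. For the negative claims, apply Theorem 4.3 to the singular $2\times2$ matrix with all entries $1/2$. Its one-time marginals are those of every symmetric two-state chain. □

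### 4.3 Hardness beyond statistical queries

Write $\chi_z(r)=(-1)^{\langle z,r\rangle}$. *Learning parity with noise* (LPN) at rate $\eta'$ asks for $z\in\{0,1\}^n$, given independent pairs $(r,e\chi_z(r))$. Here $r$ is uniform and $e$ is an independent sign with mean $1-2\eta'$.

**Theorem 4.7.** *Fix $\eta\in(0,1/2)$ and a singular, irreducible, aperiodic finite chain. For large $n$ there are instances indexed by $z\in\{0,1\}^n$ with two properties.*

1. *Without noise, $n$ statistical queries of tolerance $\Omega(n^{-3})$ identify the target in polynomial time.*
2. *Any polynomial-time algorithm that reaches $R^*\le1/4$ from one trajectory, with probability $2/3$ for every $z$, yields a polynomial-time algorithm for LPN at rate $\eta/4$.*

*Proof.* We adapt the secret-dependent noise of [2, 19] and localize it with coalescing random maps [25]. See Appendix A.4. □

Such chains mix geometrically, and so do their nonsingular counterparts. Suppose LPN is hard at every constant rate, and fix an irreducible aperiodic finite chain. By Section 2.2 and Theorems 4.4 and 4.7, all efficiently SQ-learnable problems remain efficiently learnable from one trajectory if and only if $\det P\ne0$.

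## 5 Conclusion

The block principle of [1] has a provable computational benefit. Neighbouring observations let a booster separate its own mistakes from the noise of the current regime. For stationary finite-state regimes and block queries, this fails precisely when the process has a mask.

Several questions remain. Our algorithm differs from BlockBoost, and we make no claim about the noise tolerance of BlockBoost itself. Conditional independence excludes lagged labels as covariates, and we do not treat quantile targets such as Value at Risk. The exponent in Theorem 3.4 grows as $\eta$ or $\lambda$ approaches $1/2$. Finally, Theorem 4.7 uses parity targets, so for large-margin votes our lower bound is confined to block queries.

## A Proofs of main results

### A.1 RegimeBoost analysis

**Proof of Lemma 3.2.** There are at most $2^{J+k}$ tuples $(j_1,\dots,j_k)$. Each contributes absolute coefficient sum at most $\|q\|_1^{J+k}$, and a product of $k$ variables $d_u$ is at most $2^k$. Hence
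$$|\hat b_t|\le\sum_{k<K}(4\|q\|_1)^{J+k}\le B.$$

Let $\mathsf D$ denote multiplication by $1-m$, so that $\|\mathsf D\|\le2$. For positive $i_1,\dots,i_k$, conditional independence and the Markov property give
$$\mathbb E\Big[\prod_{l=1}^kd_{t+i_1+\dots+i_l}\Bigm|S_t=s\Big]=(P^{i_1}\mathsf D\cdots P^{i_k}\mathsf D\mathbf 1)(s).$$
Put $E_j=(I-q(P))q(P)^j$. By multilinearity, the $k$-th term of $\hat b_t$ has conditional mean
$$\sum_{j_1+\dots+j_k\le J}E_{j_1}\mathsf D\cdots E_{j_k}\mathsf D\mathbf 1 .$$

We have $\|E_j\|\le2\vartheta^j$ and $\sum_{j\ge0}E_j=I$. The unrestricted sum therefore converges absolutely to $\mathsf D^k\mathbf 1=(1-m)^k$. The omitted terms have total norm at most
$$4^k\sum_{j_1+\dots+j_k>J}\vartheta^{j_1+\dots+j_k}\le\vartheta^{J/2}\Big(\frac4{1-\sqrt\vartheta}\Big)^k .$$
Summing over $k<K$ gives at most $\delta$. □

**Proof of Theorem 3.4.** Take $T\ge W+1$. The algorithm runs $W+1$ interleaved copies of exponential weights. Each has at most $n$ rounds and gains in $[-G,G]$, so its regret is at most $G\sqrt{2n\ln|H|}$ [5, Theorem 2.2]. Since $f^*\in\operatorname{conv}(H)$, on every trajectory
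$$\sum_{t=1}^Tr_t(f_t)(f^*-f_t)(X_t)\le2G\sqrt{(W+1)T\ln|H|}.$$
The last few residuals involve observations after time $T$, and are used only in this analysis.

The function $f_t$ depends only on $Z_1,\dots,Z_{t-1}$. Given $S_t$, these are independent of $Z_t,\dots,Z_{t+W}$. Lemma 3.3 therefore applies conditionally, and taking expectations gives
$$\frac1T\sum_{t=1}^T\mathbb P\big(\operatorname{sgn}f_t(X_t)\ne c(X_t)\big)\le\frac\varepsilon2+\frac{3G}\gamma\sqrt{\frac{(W+1)\ln|H|}T}.$$
Each step takes $O(W|H|)+2^{O(W)}$ operations. The bounds on $W$ and $G$ complete the proof. □

**Proof of Corollary 3.5.** We use projected gradient steps in $L^2(D)$, and compute the projections by the Frank–Wolfe method. Put
$$\alpha=\frac{\gamma\varepsilon}{24G^2},\qquad\theta=(\alpha G)^4,\qquad M=\lceil(\alpha G)^{-2}\rceil .$$
Start from any $f_1\in H$. Given $f_j$, let $u=f_j+\alpha\,\mathbb E[r_0(f_j)\mid X_0]$. Let $\bar f$ be the projection of $u$ onto the closed convex hull of $H$.

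Starting from $f=f_j$, repeat the following step $\lceil\theta^{-2}\rceil$ times. Call WeakLearn with $V=f_j(X_0)+\alpha r_0(f_j)-f(X_0)$, obtain $g$, and replace $f$ with $(1-\theta)f+\theta g$. Call the result $f_{j+1}$.

Write $\mathcal E=\|u-f\|^2-\|u-\bar f\|^2$, which is initially at most $1$. The weak learner guarantees
$$2\langle u-f,g-f\rangle\ge2\langle u-f,\bar f-f\rangle-2\theta\ge\mathcal E-2\theta .$$
One step therefore replaces $\mathcal E$ with at most $(1-\theta)\mathcal E+6\theta^2$. At the end, $\|f_{j+1}-\bar f\|^2\le\mathcal E\le7\theta$.

The hull has diameter at most $2$, and projection does not increase the distance to $f^*$. With Lemma 3.3 this gives
$$\begin{aligned}\|f_{j+1}-f^*\|^2&\le\|u-f^*\|^2+11\sqrt\theta\\&\le\|f_j-f^*\|^2-\frac{4\alpha\gamma}3\Big(R^*(\operatorname{sgn}f_j)-\frac\varepsilon2\Big)+12\alpha^2G^2.\end{aligned}$$
Summing over $j\le M$ bounds the average risk by $\varepsilon/2+12\alpha G^2/\gamma=\varepsilon$. □

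### A.2 The lower bound

Let $\mathrm{Bin}$ be the binomial law with parameters $k$ and $1/2$.

**Lemma A.1.** *For every $\nu\ge1$ there are integers $k>r$, a nonempty set $\mathcal J\subset\{0,\dots,k\}$ with $r\ge9\nu|\mathcal J|$, and a probability law $A$ on $\mathcal J$ with the following property. For every $|a|\le1/3$, some probability law $G_a$ on $\{0,\dots,k\}\setminus\mathcal J$ has the same moments up to order $r$ as $(1-a)\mathrm{Bin}+aA$.*

*Proof.* By convexity it suffices to treat $a=\pm1/3$. Let $\mathcal N$ be the standard Gaussian law. Its $m$-point Gauss quadrature $Q$ is a probability law on the zeros of the Hermite polynomial $\mathrm{He}_m$, and matches moments up to order $r=2m-1$. By Sturm comparison, consecutive zeros are at least $\pi/\sqrt{m+1/2}$ apart [26].

Let $\mathcal J_0$ be the set of zeros in $[-2,2]$. Then $|\mathcal J_0|=O(\sqrt m)$, so we can fix $m\ge2$ with $r\ge9\nu|\mathcal J_0|$. Let $A_0$ be $Q$ conditioned on $\mathcal J_0$. Chebyshev's inequality gives $Q\ge\frac34A_0$.

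For $a=\pm1/3$, the moments of $(1-a)\mathcal N+aA_0$ up to order $r$ are those of one of the positive measures
$$\tfrac23\mathcal N+\tfrac13A_0,\qquad\tfrac13\mathcal N+\big(Q-\tfrac13A_0\big).$$
Both moment vectors lie in the interior of the convex cone generated by $\{(1,x,\dots,x^r):x\notin\mathcal J_0\}$. Otherwise a separating functional would give a nonzero polynomial with nonpositive integral that is nonnegative off $\mathcal J_0$, and hence everywhere. The Gaussian component rules this out.

Each vector is thus interior to a simplex whose vertices are finite nonnegative combinations of generators. This remains true under small perturbations of the vector and of the finitely many points involved.

Now let $k\to\infty$. The standardized binomial moments converge to the Gaussian ones, and the mesh of the standardized lattice tends to zero. Round $\mathcal J_0$ and the generating points to this lattice. For large $k$, distinct points stay distinct and both representations persist. Undoing the standardization proves the lemma. □

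**Proof of Theorem 4.3.** Scale the mask so that $|v_s|\le\eta/2$. Put
$$\mu_s=\frac{v_s^2}2,\qquad a_s=\frac{v_s-\mu_s}{1-\mu_s},\qquad\rho_s=\frac{1-\eta}{1-v_s}.$$
Then $|a_s|\le1/3$ and $1-2\eta\le\rho_s\le1$. Let $\mu=\sum_s\pi_s\mu_s>0$ and $\varepsilon_0=\mu/2$. Take $k,r,\mathcal J,A$ from Lemma A.1.

*The instances.* Let $p>k$ be a large prime and $n=kp$. Let $\mathcal X=\{\pm1\}^n$, with coordinates indexed by $\{1,\dots,k\}\times\mathbb F_p$. Let $\mathcal U$ consist of the graphs over $\{1,\dots,k\}$ of the polynomials of degree at most $r$ over $\mathbb F_p$. It has $p^{r+1}$ members, and any two share at most $r$ coordinates. Varying the constant term partitions $\mathcal U$ into classes of $p$ disjoint sets.

For $U\in\mathcal U$, let $n_U(x)$ count the coordinates in $U$ equal to $1$. The target is
$$c_U(x)=\operatorname{sgn}\Big(\prod_{j\in\mathcal J}(n_U(x)-j)^2-\tfrac12\Big),$$
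which equals $-1$ exactly when $n_U(x)\in\mathcal J$.

Let $H$ be the set of signed monomials of degree at most $2|\mathcal J|$. For large $n$ we have $n\le|H|\le n^{3|\mathcal J|}$. The displayed polynomial has absolute value at least $1/2$, and its absolute coefficient sum does not depend on $n$ or $U$. Hence $c_U$ has a margin $\gamma>0$ independent of $n$ and $U$.

For a law $F$ on $\{0,\dots,k\}$, let $F^U$ have density $F(n_U(x))/\mathrm{Bin}(n_U(x))\le2^k$ with respect to the uniform law. Set
$$D_s=\big((1-\mu_s)G_{a_s}+\mu_sA\big)^U .$$

*One observation.* Write $\equiv$ for equality modulo monomials that use only coordinates in $U$, and more than $r$ of them, possibly multiplied by the label $y$. The conditional mean, given $n_U$, of a degree-$j$ monomial on $U$ is a polynomial of degree at most $j$ in $n_U$. So laws with equal moments up to order $r$ have equivalent densities.

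Let $\alpha_U$ and $\phi_s$ be the densities of $A^U$ and $D_s$. The part of $\phi_s$ on $\{c_U=1\}$ is equivalent to $1-v_s+(v_s-\mu_s)\alpha_U$. The remaining part equals $\mu_s\alpha_U$. Therefore
$$\phi_s\equiv1-v_s+v_s\alpha_U,\qquad c_U\phi_s\equiv(1-v_s)(1+v_s\alpha_U).$$
By the choice of $\rho_s$, the density of $(X,Y)$ in regime $s$ satisfies
$$\phi_s(1+\rho_s\,y\,c_U)\equiv1+(1-\eta)y+v_s\big[\alpha_U-1+(1-\eta)y\alpha_U\big].\tag{A.1}$$

*A block.* Multiply the densities (A.1) at times $t_1<\dots<t_w$ and average over the regimes. Any term that has a bracketed factor but no high-degree factor carries a coefficient $\mathbb E\prod_{t\in I}v(S_t)=0$. The joint density is therefore
$$\prod_{l=1}^w\big(1+(1-\eta)y_l\big)+\Gamma_U .$$
Each monomial of $\Gamma_U$ uses only labels and coordinates in $U$, and uses more than $r$ such coordinates at some one time. Hence the functions $\Gamma_U$, $U\in\mathcal U$, are pairwise orthogonal. Also $|\Gamma_U|\le2^{(k+1)w}$.

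By Bessel's inequality, a query $\Phi$ has $|\langle\Phi,\Gamma_U\rangle|>|H|^{-\nu}$ for at most $4^{(k+1)w}|H|^{2\nu}$ sets $U$. Choose $c_0$ so that $4^{(k+1)w}\le\sqrt n$.

Fix the algorithm's coins and answer every query according to the density $\prod_l(1+(1-\eta)y_l)$. These answers are valid for all but
$$\sqrt n\,|H|^{3\nu}\le n^{r+1/2}=o(|\mathcal U|)$$
sets $U$. They lead to an output $h$ that does not depend on $U$.

*The risk of the output.* The restriction of $D$ to $\{c_U=-1\}$ is $\mu A^U$, so
$$R^*(h)=D(h=-1)+\mu\,\mathbb E_{A^U}h .$$
Let $u$ be the uniform probability of $\{h=-1\}$. The first term is a query of width one, so it is at least $u-|H|^{-\nu}$ for all but $o(|\mathcal U|)$ sets.

For disjoint sets $U$, the functions $\alpha_U-1$ are orthogonal and have norm at most $2^k$. Hence $\mathbb E_{A^U}h\ge1-2u-\frac14$ for all but $16\cdot4^k$ sets in each class of $p$.

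For a $1-o(1)$ fraction of $\mathcal U$ we conclude that
$$R^*(h)\ge u+\mu\big(\tfrac34-2u\big)-o(1)\ge\tfrac34\mu-o(1)>\varepsilon_0 .$$
Averaging over the coins gives an instance on which the algorithm fails with probability $1-o(1)$. □

### A.3 Regime processes without a mask

**Proof of Theorem 4.4.** Let $N$ be the number of regimes and $\|\cdot\|$ the norm of $L^2(\pi)$. Put $M_I(g)=\mathbb E\prod_{t\in I}g(S_t)$.

The open sets $\{M_I\ne0\}$ cover the unit sphere. By compactness, stationarity and homogeneity, there are $L$ and $\kappa\in(0,1]$ such that every $g$ satisfies
$$|M_I(g)|\ge\kappa\|g\|^{|I|}\quad\text{for some nonempty }I\subseteq\{1,\dots,L\}.\tag{A.2}$$

A query of $\mathcal A$ has the form $\varphi_0(x)+y\varphi(x)$ with $|\varphi_0|,|\varphi|\le1$. We obtain $\mathbb E_D\varphi_0$ directly, to within $\tau/2$. It remains to estimate the linear functional $\Lambda(\varphi)=\mathbb E_D[c\varphi]$.

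For bounded $\psi$, put $g_\psi(s)=\mathbb E[Y_0\psi(X_0)\mid S_0=s]$. Then
$$|\Lambda(\psi)|=\Big|\sum_s\frac{\pi_sg_\psi(s)}{\rho_s}\Big|\le\frac{\|g_\psi\|}\rho,\qquad M_I(g_\psi)=\mathbb E\prod_{t\in I}Y_t\psi(X_t).$$
After scaling, the last quantity is a block query.

*A test.* Put $\theta=\rho\tau/4$, $u=\kappa\theta/4$ and $C=\lceil4N/u\rceil$. To test $\psi$, estimate $M_I(g_\psi)$ to within $\kappa\theta^L/4$ for each nonempty $I\subseteq\{1,\dots,L\}$. Accept if every estimate is at most $\kappa\theta^{|I|}/2$ in absolute value.

By (A.2), acceptance implies $\|g_\psi\|<\theta$. Conversely, $\|g_\psi\|_\infty\le u$ implies acceptance.

*The simulation.* We run $\mathcal A$ along a tree of branches, with fresh coins in each branch. A branch keeps a list of earlier queries $\varphi_i$ with guessed values $a_i$. The list is initially empty.

On a new query $\varphi$, test all functions $\varphi-\sum_i\lambda_i\varphi_i$ whose coefficients are multiples of $1/C$ in $[-C,C]$. If one is accepted, use $\sum_i\lambda_ia_i$ as the estimate of $\Lambda(\varphi)$. Otherwise append $\varphi$ to the list. Then branch over all multiples of $C^{-2}$ in $[-1,1]$ as its guessed value, and use that value as the estimate.

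*Lists have fewer than $2N$ entries.* We use the determinant argument familiar from linear bandits [8]. Suppose $2N$ queries were appended, with vectors $g_i=g_{\varphi_i}\in[-1,1]^N$. Put $\zeta=u/(2C)$ and
$$V_j=\zeta^2\,\mathrm{Id}+\sum_{i\le j}g_ig_i^\top .$$

Suppose $g_j^\top V_{j-1}^{-1}g_j\le C^2$ for some $j$. With $x=V_{j-1}^{-1}g_j$ and $\lambda_i=g_i^\top x$, we have
$$g_j-\sum_{i<j}\lambda_ig_i=\zeta^2x,\qquad\zeta^2|x|^2+\sum_{i<j}\lambda_i^2\le C^2 .$$
So $|\lambda_i|\le C$, and the remainder has supremum norm at most $u/2$. Rounding the $\lambda_i$ adds at most $2N/C\le u/2$. Some test would then have accepted, which is a contradiction.

Hence $\det V_j>C^2\det V_{j-1}$ for every $j$. On the other hand, the trace gives $\det V_{2N}\le(\zeta^2+2N)^N$. Together these yield
$$C^4<1+8NC^2/u^2\le1+C^4/2,$$
which is false.

*Conclusion.* There are at most $(2C^2+1)^{2N}$ branches, and at most that many tests per query. Each tested function is bounded by $C^2$. This gives the stated complexity.

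Follow the branch that always guesses the grid point nearest to $\Lambda(\varphi_i)$. Its estimates have error at most $\theta/\rho+2N/C\le\tau/2$. So $\mathcal A$ receives valid answers on this branch, and reaches $R^*\le\varepsilon$ with its usual probability.

Cut off every branch at the time bound of $\mathcal A$. Estimate the noisy risk of each output to within $\varepsilon/2$, and return the output with the smallest estimate. By (2.1), its clean risk is at most $2\varepsilon/\rho$. □

### A.4 Reduction from noisy parity

**Proof of Theorem 4.7.** Choose $v$ with $Pv=0$ and $\|v\|_\infty=1$. Then $\mathbb E_\pi v=0$. Define
$$\frac1{\rho_s}=\frac1{1-\eta}+\frac{v_s}n,\qquad\theta_s=\frac{v_s}{n\rho_s}.$$
For large $n$ we have $\rho_s\in[1-2\eta,1]$ and $|\theta_s|\le1$.

*The instances.* A covariate is a triple $x=(i,r,u)\in\{1,\dots,n\}\times\{0,1\}^n\times\{\pm1\}$, and the target is $c_z(x)=\chi_z(r)$. In regime $s$, draw $i$ and $r$ uniformly and independently. Set $u=\zeta(-1)^{z_i}\chi_z(r)$, where $\zeta$ is an independent sign with mean $\theta_s$.

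Since $\mathbb E_\pi\theta=\mathbb E_\pi v^2/n^2$, we have
$$\mathbb E_D\big[\mathbb 1(i=j)\,u\,c_z(x)\big]=(-1)^{z_j}\,\mathbb E_\pi v^2/n^3 .$$
This proves the first claim.

*A second description of the trajectory.* Put $b_t=\zeta_t\xi_t$. Given the past and $S_{t-1}=s$,
$$\mathbb P(S_t=s',\,b_t=b)=\tfrac12P(s,s')\,(1+bv_{s'}/n).$$
Because $Pv=0$, the sign $b_t$ is fair and independent of the past. Each step can therefore be generated as follows.

1. Draw $i_t$ and a sign $w_t$ uniformly, and put $b_t=w_t(-1)^{z_{i_t}}$.
2. Draw $S_t=s'$ with probability $P(S_{t-1},s')(1+b_tv_{s'}/n)$.
3. Draw $\xi_t$ with mean
$$m_t=\frac{\rho_{S_t}+b_t\theta_{S_t}}{1+b_tv_{S_t}/n}=1-\eta+O(1/n).$$
4. Draw $r_t$ uniformly. Put $Y_t=\xi_t\chi_z(r_t)$ and $u_t=w_tY_t$.

We now simulate polynomially many steps without knowing $z$.

*Localizing the secret.* Draw $S_0\sim\pi$ and all pairs $(i_t,w_t)$. Mark each time independently with probability $1/n$. At an unmarked time, draw a map whose values $\Phi_t(s)\sim P(s,\cdot)$ are independent. At a marked time, draw two maps with $\Phi_t^\pm(s)\sim P(s,\cdot)(1\pm v)$.

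Applying $\Phi_t$ or $\Phi_t^{b_t}$ to $S_{t-1}$ implements step 2. Given these draws, $m_t$ is a known function of $z$.

Choose $\ell$ and $s_0$ with $P^\ell(s,s_0)>0$ for all $s$. A state that can reach $s_0$ in exactly $j$ steps can move to one that reaches it in $j-1$ steps. So, with probability bounded below, $\ell$ consecutive times are unmarked and their maps send every state to $s_0$.

A window of length $\lceil\sqrt n\rceil$ contains such a stretch except with probability $e^{-\Omega(\sqrt n)}$. It contains more than $\log_2n$ marks with probability at most $(2/\sqrt n)^{\log_2n}$.

Thus, with probability $1-n^{-\omega(1)}$, every $m_t$ depends on at most $1+\log_2n$ bits of $z$, at known positions. For early times we use that $S_0$ is known. We abort if this event fails.

The Fourier expansion $m_t(z)=\sum_a\hat m_t(a)\chi_z(a)$ can now be computed in polynomial time. By the Cauchy–Schwarz inequality and Parseval's identity, for large $n$,
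$$\sum_a|\hat m_t(a)|\le1-\eta+\sqrt{2n}\cdot O(1/n)\le1-\eta/2 .$$

*Generating an observation.* Select $a$ with probability $|\hat m_t(a)|/(1-\eta/2)$ and put $\sigma=\operatorname{sgn}\hat m_t(a)$. With the remaining probability, take $a=0$ and a fair sign $\sigma$.

Take a fresh LPN sample $(r',y')$, so that $y'=e\chi_z(r')$ and $\mathbb Ee=1-\eta/2$. Output
$$r_t=r'\oplus a,\qquad Y_t=\sigma y',\qquad u_t=w_tY_t .$$
Then $Y_t\chi_z(r_t)=e\sigma\chi_z(a)$ has mean exactly $m_t(z)$, and $r_t$ is uniform and independent of it. Steps 3 and 4 are therefore simulated exactly.

*Recovering the secret.* Run the learner on the simulated trajectory. With probability $2/3-o(1)$ it returns $h$ with $R^*(h)\le1/4$. The law $D$ is within total variation distance $O(n^{-2})$ of uniform. So for one of the $2n$ pairs $(i,u)$, the function $h(i,\cdot,u)$ has correlation at least $1/3$ with $\chi_z$.

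Given query access to a Boolean function, the Goldreich–Levin algorithm [18] lists all parities with correlation at least $1/3$, in polynomial time and with high probability. Fresh LPN samples then single out $z$ from these lists. □
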